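# Sparsity Without Hodges' Penalty, or When Least Squares After Model Selection Dominates Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian linear regression with $n$ observations and $k$ centered Gaussian regressors, where $\limsup k/n<1$. The error variance is unknown, and so is the covariance matrix of the regressors, apart from fixed bounds on its eigenvalues. In addition, $m\ge1$ rows of regressors are observed without responses. Risk is out-of-sample prediction error, averaged over the design. Suppose that
$$\liminf_{n\to\infty}\ \frac{k}{\log\big(n/\sqrt{\min(m,n)}\big)}>\frac{12}{2\log 2-1}=31.06\ldots$$
We show that *every* procedure selecting $o(k)$ regressors can then be modified so that, for large $n$, least squares in the selected model has strictly smaller risk than least squares in the full model at *every* parameter value. Wherever the original procedure has loss negligible relative to the risk of least squares, the modification leaves its choice unchanged with probability tending to one. In particular, a post-model-selection least squares estimator can be exactly minimax and have the oracle property at sufficiently sparse parameters. The constant is sharp: below it, no selection procedure that does as well as least squares everywhere can consistently detect the null model, uniformly in the covariance matrix.

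*AMS 2020 Subject Classifications:* Primary 62J05, 62C20; secondary 62C15, 62J07.

*Key words and phrases:* oracle property, sparsity, post-model-selection estimator, Hodges' estimator, minimaxity, ancillarity paradox, unlabeled data.

## 1 Introduction

Leeb and Pötscher (2008) showed that in a regression of fixed dimension, an estimator that finds the zero coefficients with probability tending to one has a maximal scaled risk that diverges. The oracle property of Fan and Li (2001) is thus paid for in the same way as the superefficiency of Hodges' estimator; see also Yang (2005). In their conclusion, Leeb and Pötscher grant that shrinkage is useful when there are many regressors, but they doubt that sparsity is a good way to obtain it. We examine this doubt for the estimators whose *only* means of shrinkage is sparsity: a set of regressors is chosen from the data, and ordinary least squares is applied to that set.

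The classical results on these estimators are negative. The usual pre-test estimators are inadmissible and fail to dominate least squares (Sclove, Morris, and Radhakrishnan (1972), Judge and Bock (1978)). For a fixed design and in-sample prediction loss, Kempthorne (1984) proved that no selection procedure dominates any other. In particular, none dominates the full model, however many regressors there are. Minimax estimators with exact zeros do exist (Zhou and Hwang (2005), Maruyama (2014)), but they owe their minimaxity to shrinking the surviving coefficients. The guarantees for least squares after the Lasso (Belloni and Chernozhukov (2013)) concern approximately sparse parameters, not the whole parameter space.

The theory in Leeb and Pötscher (2008) is set in a fixed design, whereas their simulations use Gaussian regressors and out-of-sample model error. We work in the latter setting and let $k$ grow. If the covariance matrix of the regressors is known and well conditioned, a sparse post-model-selection estimator can dominate least squares once $k$ exceeds about $15.53\log n$, and not before. If that matrix is unknown, a single additional row of regressors suffices, and the threshold doubles. Above the threshold the statistician may start from any procedure that selects $o(k)$ regressors, for example BIC or the support of SCAD with a cap on the model size.

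The threshold balances two quantities. Put
$$\kappa=\frac{2\log2-1}{4},\qquad N=\min(m,n),\qquad r_n=\frac{\sqrt N}{n}.$$
Sparsity necessarily produces an excess risk somewhere, but a suitable combination of pre-tests keeps it down to roughly $e^{-\kappa k}$. On the other hand, a random design permits a gain of roughly $r_n^3$, obtained by occasionally deleting a regressor whose estimated coefficient is nearly zero. Domination is possible when the gain covers the excess.

That averaging over an ancillary design can change admissibility is the paradox of Brown (1990), and we borrow this idea. Related results are in Baranchik (1973), Huber and Leeb (2013), and Spiess (2017). These papers treat Stein-type shrinkage rather than selection.

Section 2 contains the positive result. Section 3 shows that the threshold cannot be lowered and that the design has to be random.

## 2 Good Risk Behavior of Sparse Post-Model-Selection Estimators

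Consider the model
$$y=X\theta+\sigma\epsilon ,$$
where the rows of the $n\times k$ matrix $X$ are i.i.d. $N(0,\Sigma)$ and $\epsilon\sim N(0,I_n)$ is independent of $X$. The unknown parameters are $\theta\in\mathbb R^k$, $\sigma>0$, and $\Sigma\in\mathcal C$. Here $\mathcal C$ is the set of covariance matrices with eigenvalues in $[1/K,K]$, for a given $K>1$. [The design simulated by Leeb and Pötscher (2008) satisfies this with $K=3$.]

We also observe $m\geq 1$ further independent $N(0,\Sigma)$ rows, and $\hat\Sigma$ denotes the average of their outer products. The case of known $\Sigma$ is included as $m=\infty$, $\hat\Sigma=\Sigma$. Both $k$ and $m$ may depend on $n$, and we assume throughout that $\limsup k/n<1$.

For $S\subseteq\{1,\dots,k\}$ let $\hat\theta^S$ be the least squares estimator using the regressors in $S$, with zeros in the other coordinates. Let $\hat\theta$ and $\hat\sigma^2$ be the usual unbiased estimators in the full model. A *selection procedure* is a data-dependent, possibly randomized, set $\hat S$. Its loss and risk are
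$$L(\hat S)=n\sigma^{-2}(\hat\theta^{\hat S}-\theta)'\Sigma(\hat\theta^{\hat S}-\theta),\qquad R(\hat S)=E\,L(\hat S).$$
The full model has the constant risk $R_{LS}=nk/(n-k-1)$, which is the minimax risk among all estimators (see, e.g., Mourtada (2022)).

**Theorem 2.1.** *Suppose that $\liminf k/\log(1/r_n)>3/\kappa$. Let $s=o(k)$, and let $\tilde S$ be any selection procedure with $|\tilde S|\le s$. Then there is a selection procedure $\hat S$ with the following properties.*

*(i) For all sufficiently large $n$,*
$$R(\hat S)<R_{LS}\qquad\text{for all }\theta\in\mathbb R^k,\ \sigma>0,\ \Sigma\in\mathcal C.$$

*(ii) Along every sequence of parameters for which $L(\tilde S)/k\to0$ in probability, we have $P(\hat S=\tilde S)\to1$ and $R(\hat S)/R_{LS}\to0$.*

Part (i) is an exact inequality without a remainder term. Part (ii) says that the protection in (i) is asymptotically free wherever $\tilde S$ performs well. In particular, $\hat S$ inherits an oracle property.

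**Corollary 2.2.** *Suppose that $\liminf k/\log(1/r_n)>3/\kappa$ and $s\log k=o(k)$. There is a selection procedure satisfying (i) such that, uniformly over $\sigma>0$, $\Sigma\in\mathcal C$, and all $\theta$ with at most $s$ nonzero coordinates,*
$$P(\hat S\subseteq\operatorname{supp}\theta)\to1,\qquad R(\hat S)/R_{LS}\to0 .$$
*If, in addition, all nonzero coordinates exceed $C\sigma\sqrt{(\log k)/n}$ in absolute value, for a suitable constant $C$, then $P(\hat S=\operatorname{supp}\theta)\to1$ uniformly.*

In the proofs, $c$ and $C$ denote positive constants that do not depend on $n$ or on the unknown parameters. Inequalities are asserted for all sufficiently large $n$, uniformly in the parameters. We write $|v|_M^2=v'Mv$, and $\|\cdot\|_p$ for the $L^p$-norm. Put
$$G=X'X/n,\qquad \mu=\sqrt n\,\theta/\sigma,\qquad \hat\mu=\sqrt n\,\hat\theta/\sigma,\qquad \hat\mu^S=\sqrt n\,\hat\theta^S/\sigma .$$
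Given $X$, we have $\hat\mu\sim N(\mu,G^{-1})$, and $\hat\mu^S$ is the $G$-orthogonal projection of $\hat\mu$ onto the vectors supported in $S$.

Besides elementary properties of the Wishart distribution, we use three standard facts.

1. The singular values of $X\Sigma^{-1/2}$ lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001)).
2. A 1-Lipschitz function of a standard normal vector has variance at most one, and falls $t$ below its median with probability at most $\frac12e^{-t^2/2}$ (see Ledoux (2001)).
3. The norm of a normal vector has a log-concave distribution function, as follows from Prékopa (1973).

We begin with the source of the gain.

**Lemma 2.3.** *Let $0<\eta\le1$, and let $J$ be a set of five indices. There is a selection procedure, depending only on $(G,\hat\theta,\hat\sigma,\hat\Sigma)$ and deleting at most one regressor, whose risk satisfies*
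$$R-R_{LS}\le-c\,r_n^3\,n^{-\eta}\exp(-C|\mu_J|^2).$$

**Proof.** Let $J=\{1,\dots,5\}$. Write $X=(z,W)$, where $z$ is the first column, and partition $\Sigma$ and $\hat\Sigma$ accordingly. Let $u$ and $\hat\gamma$ be the coefficient vectors from regressing $y$ and $z$ on $W$. A subscript $*$ extracts the first four coordinates of a vector. On $\mathbb R^4$ define
$$h(v)=(1+|v|^2)^{-3/2},\qquad f(v)=h(v)v,$$
so that $\operatorname{div}f\ge h$ and $|f|\le h^{2/3}$. Put
$$a=(N/n)\,n^{-\eta},\qquad Y=a\sqrt N\,(\hat\Sigma_{22}\hat\gamma-\hat\Sigma_{21})_*'\,f(\sqrt n\,u_*/\hat\sigma).$$
The procedure deletes the first regressor if and only if
$$\hat\theta_1Y<0\qquad\text{and}\qquad|\hat\theta_1|\le n^{-1}\hat\sigma\min(1,|Y|)^{1/2}.\tag{1}$$
It is scale invariant, so we may take $\sigma=1$.

*Step 1: Expansion of the risk.* Let $\gamma=\Sigma_{22}^{-1}\Sigma_{21}$ and $\tau^2=\Sigma_{11}-\Sigma_{12}\gamma\in[1/K,K]$. Then $e=(z-W\gamma)/\tau$ and $W_0=W\Sigma_{22}^{-1/2}$ have independent standard normal entries, and
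$$y=e\alpha+W_0\beta+\epsilon,\qquad \alpha=\tau\theta_1,\qquad\beta=\Sigma_{22}^{1/2}\big((\theta_2,\dots,\theta_k)'+\gamma\theta_1\big).$$
The loss $L/n$ is the squared Euclidean error in estimating $(\alpha,\beta)$.

Let $b$ and $\xi$ be the coefficient vectors from regressing $e$ and $\epsilon$ on $W_0$. Put $T=\tau\hat\theta_1$ and $U=\Sigma_{22}^{1/2}u=\beta+\alpha b+\xi$. The full and the restricted estimates of $(\alpha,\beta)$ are $(T,U-Tb)$ and $(0,U)$. Deletion therefore changes $L/n$ by
$$2TA-T^2(1+|b|^2)\le2TA,\qquad A=\alpha(1+|b|^2)+b'\xi .$$

The quantities $T$, $(b,\xi)$, $\hat\sigma$, $\hat\Sigma$ are independent, and $Y$ is a function of the last three. With $\nu=n-k+1$, the density of $T-\alpha$ is $g(x)\propto(1+x^2)^{-(\nu+1)/2}$. It satisfies
$$|g'(x)|\le n\min(1,|x|)g(x),\qquad g(\alpha)\ge c\sqrt n\,e^{-n\alpha^2/2}.$$
Put $\ell=\tau\hat\sigma/n$ and $\phi=(\alpha^2+1/n)^{1/2}$. For $|x|\le\ell$ it follows that $\ell|g'(x-\alpha)|\le C\phi e^{C\hat\sigma}g(\alpha)$.

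We integrate $2TA$ over the interval for $T$ given by (1), replace $g(T-\alpha)$ by $g(\alpha)$, and use $|Y|-\min(1,|Y|)\le|Y|^p$ with $p=1+1/\eta\ge2$. Conditionally on $\hat\sigma$, the expected change in $L/n$ is then at most
$$\ell^2g(\alpha)\Big\{-E[AY]+E\big[|A||Y|^p\big]+C\phi e^{C\hat\sigma}E\big[|A||Y|^{3/2}\big]\Big\}.\tag{2}$$
Expectations in Steps 2 and 3 are also conditional on $\hat\sigma$.

*Step 2: The leading term.* Put $\rho=(1+\alpha^2)^{1/2}$ and
$$w=(\alpha b+\xi)/\rho,\qquad\zeta=(b-\alpha\xi)/\rho,\qquad B=1+|w|^2 .$$
Then $U=\beta+\rho w$, $b=(\alpha w+\zeta)/\rho$, and $A=\alpha B+\zeta'w$.

Given $W_0$, the vectors $w$ and $\zeta$ are independent $N(0,(W_0'W_0)^{-1})$. Hence $w$ has density proportional to $B^{-(n+1)/2}$. Given $w$, the matrix $W_0'W_0$ is Wishart with $n+1$ degrees of freedom and scale matrix $(I+ww')^{-1}$. Thus $E[\zeta\mid w]=0$ and $E[\zeta\zeta'\mid w]=(I+ww')/\nu$, which gives
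$$E[Ab\mid w]=\rho^{-1}(\alpha^2+1/\nu)\,Bw .$$
Since $wB^{-(n-1)/2}=-(n-3)^{-1}\nabla B^{-(n-3)/2}$, integration by parts yields
$$E[A\,b'F(U)]=\frac{\alpha^2+1/\nu}{n-3}\,E\big[B^2\operatorname{div}F(U)\big]\tag{3}$$
for every bounded smooth vector field $F$ with bounded derivative.

Now $E\hat\Sigma=\Sigma$ and $\Sigma_{22}\hat\gamma-\Sigma_{21}=\tau\Sigma_{22}^{1/2}b$. Averaging $Y$ over $\hat\Sigma$ therefore gives $b'F(U)$, where
$$F(U)=a\sqrt N\,\tau\,\Sigma_{22}^{1/2}\begin{pmatrix}f(\sqrt n\,u_*/\hat\sigma)\\0\end{pmatrix},\qquad u=\Sigma_{22}^{-1/2}U .$$
The divergence of this field is at least $a\tau\sqrt{Nn}\,\hat\sigma^{-1}h(\sqrt n\,u_*/\hat\sigma)$. With $H=h(\sqrt n\,u_*)$ we have
$$\min(1,\hat\sigma^3)H\le h(\sqrt n\,u_*/\hat\sigma)\le\max(1,\hat\sigma^3)H .$$
So (3) implies
$$E[AY]\ge c\,a\,(N/n)^{1/2}\phi^2\min(\hat\sigma^{-1},\hat\sigma^2)\,E H.\tag{4}$$

*Step 3: The remainders.* The vectors $w$ and $b$ are each distributed as a standard normal vector divided by an independent $\chi_{\nu+1}$. Given $w$, the variable $\zeta'w$ is distributed as $B^{1/2}|w|$ times a standard normal variable divided by an independent $\chi_{\nu+2}$. Since $\nu\ge cn$, every fixed moment of $B$ and of $|b|$ is bounded, and $\|A\|_{10}\le C\phi$.

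Next let $M=\sqrt N\,|(\hat\Sigma_{22}\hat\gamma-\hat\Sigma_{21})_*|$. Each of the four coordinates involved is the sum of two terms. The first is a coordinate of $\tau\Sigma_{22}^{1/2}b$, whose $L^q$-norm is $O(n^{-1/2})$. Given $b$, the second is an average of $m$ i.i.d. centered products of two normal variables, with $L^q$-norm $O((1+|b|)m^{-1/2})$; it is absent if $m=\infty$. Hence every fixed moment of $M$ is bounded.

Finally, write $\sqrt n\,u_*=v_0+\rho V$, where $v_0$ is nonrandom and $|v_0|\le C|\mu_J|$. The vector $V$ has a four-dimensional $t$-distribution with $\nu+1$ degrees of freedom, and the eigenvalues of its scale matrix are bounded away from zero and infinity. Its density is thus at most $C(1+|v|)^{-5}$, and $P(|V|\le C)\ge1/2$. Since $15/4<4$,
$$EH^{5/4}\le C\rho^{-15/4}\int_{\mathbb R^4}\frac{|v_0/\rho+v|^{-15/4}}{(1+|v|)^5}\,dv\le C(\rho+|v_0|)^{-15/4}.$$
[For $|v_0|\geq\rho$, split the integral according to whether $|v_0/\rho+v|\le|v_0|/(2\rho)$.] On the other hand, $EH\ge c(\rho+|v_0|)^{-3}$. Thus $\|H\|_{5/4}\le C\,EH$.

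For $q\ge3/2$ we have $|Y|^q\le a^qM^q\max(1,\hat\sigma^3)H$. Hölder's inequality with exponents $10,10,5/4$ now gives, for $q\in\{3/2,p\}$,
$$E\big[|A||Y|^q\big]\le Ca^q\phi\max(1,\hat\sigma^3)\,EH.\tag{5}$$

*Step 4: Conclusion.* Insert (4) and (5) into (2), use $\phi\le\sqrt n\,\phi^2$, and integrate over $\hat\sigma$. This variable tends to one in probability and has bounded exponential moments. We obtain
$$R-R_{LS}\le n^{-1}g(\alpha)\,\phi^2\,EH\,\Big\{-c\,a(N/n)^{1/2}+Ca^p\sqrt n+Ca^{3/2}\Big\}.$$
By the choice of $a$ and $p$, the last two terms in braces are of smaller order than the first, which equals $-c(N/n)^{3/2}n^{-\eta}$. Moreover, $\phi^2\ge1/n$ and $g(\alpha)EH\ge c\sqrt n\exp(-C|\mu_J|^2)$. As $n^{-3/2}(N/n)^{3/2}=r_n^3$, the lemma follows. ∎

We now construct the procedure of Theorem 2.1. Let $\mathcal S$ be the family of sets with at most $s$ elements. Since $s=o(k)$, we have $|\mathcal S|=e^{o(k)}$. Put
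$$\omega=\hat\sigma^2/\sigma^2,\qquad\Delta_S=\hat\mu^S-\hat\mu,\qquad q_S=|\Delta_S|_G^2 .$$
The ratio $q_S/\omega$ is observable, being the increase in the residual sum of squares divided by $\hat\sigma^2$. Let $\mathcal G$ be the event that the eigenvalues of $G$ lie in $[1/K_1,K_1]$. By Fact 1 we can fix $K_1$ so that $P(\mathcal G)\to1$ uniformly in $\Sigma\in\mathcal C$.

For a small $\delta\in(0,1/20)$, put $q_1=(1+3\delta)k$ and $q_2=2(1-\delta)k$, and define
$$\psi(x)=\begin{cases}1,&0\le x\le q_1,\\ e^{(x-q_1)/4}(x/q_1)^{-q_2/4},&q_1\le x\le q_2,\\ \psi(q_2)\,(q_2+1-x)_+,&x\ge q_2 .\end{cases}$$
This function is nonincreasing and vanishes beyond $2k$. Furthermore, $\psi(q_2)=e^{-\kappa_\delta k}$, where $\kappa_\delta\to\kappa$ as $\delta\to0$. We fix $\delta$ so small that
$$12\delta(KK_1)^2<1-\delta,\qquad\kappa_\delta\liminf k/\log(1/r_n)>3.\tag{6}$$

The procedure $\hat S$ follows one of three rules, with probabilities $1-2/k$, $1/k$, and $1/k$, respectively. Each rule keeps the full model unless stated otherwise. The constants $C_0$ and $\eta$ are fixed in Lemma 2.4.

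- **Rule 1.** Select $\tilde S$ if $\mathcal G$ occurs and $q_{\tilde S}/\omega\le(1+\delta)k$.
- **Rule 2.** Draw $S$ uniformly from $\mathcal S$. If $k\le C_0\log n$ and $\mathcal G$ occurs, select $S$ with probability $\psi(q_S/\omega)$.
- **Rule 3.** Draw one of $\lfloor k/5\rfloor$ fixed disjoint blocks $J$ of five indices uniformly, and apply Lemma 2.3.

Rule 2 is what produces the sharp constant. Its function $\psi$ is chosen to make an unbiased estimate of the risk difference (Stein (1981)) essentially vanish between $q_1$ and $q_2$. DasGupta and Strawderman (1997) solve equations of this kind for shrinkage estimators.

Let $Q$ be the joint contribution of Rules 1 and 2 to $R(\hat S)-R_{LS}$, including their probabilities. Put $d=\min_{S\in\mathcal S}|\mu_{S^c}|$.

**Lemma 2.4.** *Under the assumptions of Theorem 2.1, there are $C_0$ and $\eta\in(0,1]$ such that*
$$Q\le r_n^3\,n^{-\eta}\exp\Big(-\frac{\eta k}2-\frac{d^2}{C\sqrt k}\Big).$$

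**Proof.** Fix $S\in\mathcal S$. Selecting $S$ instead of the full model changes the loss by
$$D_S=|\hat\mu^S-\mu|_\Sigma^2-|\hat\mu-\mu|^2_\Sigma=|\Delta_S|_\Sigma^2+2\Delta_S'\Sigma(\hat\mu-\mu).$$
The vector $Z=G^{1/2}(\hat\mu-\mu)$ is standard normal and independent of $(X,\omega)$. Let the subscripts $\parallel$ and $\perp$ denote the projections onto the span of the columns of $G^{1/2}$ indexed by $S$ and onto its orthogonal complement. Put $\mu_\perp=(G^{1/2}\mu)_\perp$ and $\lambda=|\mu_\perp|^2$. Then
$$q_S=|\mu_\perp+Z_\perp|^2,\qquad|\hat\mu^S-\mu|_G^2=\lambda+|Z_\parallel|^2,\qquad|\hat\mu-\mu|_G^2=|Z|^2.\tag{7}$$

Rules 1 and 2 can select $S$ only on the event $\mathcal B_S=\mathcal G\cap\{q_S\le2k\omega\}$, on which $|D_S|\le C(k\omega+|Z|^2)$. By the Cauchy–Schwarz inequality, every event $\mathcal N$ satisfies
$$E\big[|D_S|\,;\,\mathcal B_S\cap\mathcal N\big]\le Ck\,P(\mathcal B_S\cap\mathcal N)^{1/2}.\tag{8}$$
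Whatever $\tilde S$ is, the contribution of Rule 1 is at most
$$\sum_{S\in\mathcal S}E\big[(D_S)_+\,;\,\mathcal G,\ q_S\le(1+\delta)k\omega\big].\tag{9}$$

*Step 1: A bound for distant parameters.* On $\mathcal B_S$ we have
$$d^2/K_1\le\lambda\le2q_S+2|Z|^2\le4k\omega+2|Z|^2 .$$
Since $k/(n-k)$ is bounded, the exponential Markov inequality gives $P(\mathcal B_S)\le\exp(Ck-d^2/C)$. By (8),
$$Q\le\exp(Ck-d^2/C).\tag{10}$$

*Step 2: The case $k>C_0\log n$.* Outside an event of probability at most $e^{-ck}$,
$$\omega\le1+\delta/2,\qquad|Z|^2\ge(1-\delta)k,\qquad|Z_\parallel|^2\le\delta k,\qquad|\mu_\perp'Z_\perp|\le\sqrt{\lambda\delta k}.$$
If also $q_S\le(1+\delta)k\omega$, then (7) gives $\lambda-2\sqrt{\lambda\delta k}\le4\delta k$, and hence $\lambda\le11\delta k$. Thus $|\hat\mu^S-\mu|_G^2\le12\delta k$, while $|\hat\mu-\mu|_G^2\ge(1-\delta)k$. On $\mathcal G$ this implies $D_S<0$, by (6).

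By (8), the sum (9) is therefore at most $e^{-a_1k}$, for some $a_1>0$ that does not depend on $C_0$. Set $C_0=8/a_1$. For $k>C_0\log n$, Rule 2 is inactive, and
$$Q\le e^{-a_1k}\le n^{-4}e^{-a_1k/2}\le r_n^3\,n^{-1}e^{-a_1k/2}.\tag{11}$$

*Step 3: The case $k\le C_0\log n$.* Outside an event of probability at most $e^{-c\sqrt n}$,
$$\|\Sigma^{-1/2}G\Sigma^{-1/2}-I\|\le n^{-1/4},\qquad|\omega-1|\le n^{-1/4}.\tag{12}$$
By (8), the exceptional event contributes at most $e^{-k}$ to $Q$. For the rest of this step we condition on values of $(X,\omega)$ that satisfy $\mathcal G$ and (12).

Consider Rule 2 first, and write $x=q_S/\omega$. We have $\Delta_S=-\Pi\hat\mu$, where $\Pi$ is a $G$-orthogonal projection of rank $k-|S|$. The gradient of $q_S$ with respect to $\hat\mu$ is $-2G\Delta_S$. Stein's identity gives
$$E[\psi(x)D_S]=E\Big[\big(\psi(x)-4\psi'(x)/\omega\big)|\Delta_S|_\Sigma^2-2\psi(x)\operatorname{tr}(\Sigma\Pi G^{-1})\Big].$$
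By (12), $|\Delta_S|^2_\Sigma\le(1+2n^{-1/4})\omega x$ and $\operatorname{tr}(\Sigma\Pi G^{-1})\ge(k-s)/(1+n^{-1/4})$. Since $\psi'\le0$, it follows that
$$E[\psi(x)D_S]\le(1+4n^{-1/4})\,E\big[(\psi(x)-4\psi'(x))x-q_2\psi(x)\big].$$
The integrand on the right is at most $-k/2$ for $x<q_1$. It is zero for $q_1<x<q_2$, at most $9k\psi(q_2)$ for $q_2<x<q_2+1$, and zero thereafter. Let $\Phi_S$ be the distribution function of $\sqrt{q_S}$, and put $t_1^2=(1+3\delta/2)k$ and $t_2^2=(1+5\delta/2)k$. Since $\omega q_1\ge t_2^2$, we obtain
$$E[\psi(x)D_S]\le-\frac k2\,\Phi_S(t_2)+18k\,e^{-\kappa_\delta k}.\tag{13}$$

Now consider the term of (9) that belongs to $S$. Its event implies $\sqrt{q_S}\le t_1$.

Suppose first that $\lambda\le k/4$. By (7) and (12), $D_S>0$ implies $|Z_\perp|^2\le k/4+2n^{-1/4}|Z|^2$. Hence $|Z_\perp|^2\le k/3$ or $|Z|^2\ge n^{1/4}k/24$. The first of these events has probability at most $e^{k/3}3^{-(k-s)/2}$, and the second has probability at most $e^{-k}$. Note that $\frac12\log3-\frac13>0.215$, while $2\kappa<0.194$. By the conditional version of (8), all terms with $\lambda\le k/4$ together are at most $e^{-\kappa k}$.

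Suppose next that $\lambda>k/4$. By Fact 2, the median $t_3$ of $\sqrt{q_S}$ is at least $(k-s+\lambda)^{1/2}-2$. As $t_2^2\le9k/8$, we get $t_3-t_2\ge c\sqrt\lambda$. Fact 2 also gives
$$\log\Phi_S(t_3)-\log\Phi_S(t_2)\ge(t_3-t_2)^2/2 .$$
Since $\log\Phi_S$ is concave by Fact 3,
$$\log\Phi_S(t_2)-\log\Phi_S(t_1)\ge(t_2-t_1)(t_3-t_2)/2\ge c\sqrt{k\lambda}.$$
Moreover, $D_S\le2(\lambda+|Z_\parallel|^2)$, and $Z_\parallel$ is independent of $q_S$. The term under consideration is thus at most
$$2(\lambda+s)\,e^{-c\sqrt{k\lambda}}\,\Phi_S(t_2)\le\frac{\Phi_S(t_2)}{2|\mathcal S|}.$$
It is cancelled by the negative term in (13), which enters $Q$ with weight $1/(k|\mathcal S|)$.

Altogether, $Q\le e^{-k}+e^{-\kappa k}+18e^{-\kappa_\delta k}$ in this case.

*Step 4: Conclusion.* We combine the last bound with (6), the hypothesis on $k$, and $\log(1/r_n)\ge\frac12\log n$. Together with (11), this shows that for some $\eta\in(0,1]$
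$$Q\le r_n^3\,n^{-\eta}e^{-\eta k}$$
holds in both cases. Take the geometric mean of this bound and (10), with weights $1-k^{-1/2}$ and $k^{-1/2}$. Since $\log n=O(k)$, the lemma follows. ∎

**Proof of Theorem 2.1.** Let $S\in\mathcal S$ attain the minimum defining $d$. At least $\lfloor k/5\rfloor-s\ge k/10$ of the blocks in Rule 3 are disjoint from $S$, so one of them has $|\mu_J|^2\le10d^2/k$. By Lemma 2.3, the other blocks also contribute negatively. Hence
$$R(\hat S)-R_{LS}\le r_n^3\,n^{-\eta}\Big\{\exp\Big(-\frac{\eta k}2-\frac{d^2}{C\sqrt k}\Big)-\frac c{k^2}\exp\Big(-\frac{Cd^2}k\Big)\Big\}.$$
For large $k$ the right-hand side is negative for all $d\ge0$. This proves (i).

For (ii), we have $P(\mathcal G)\to1$, and $\omega\to1$ and $|Z|^2/k\to1$ in probability. On $\mathcal G$,
$$\sqrt{q_{\tilde S}}\le|Z|+C\,L(\tilde S)^{1/2}.$$
So Rule 1 is used and accepts $\tilde S$ with probability tending to one. In particular, $L(\hat S)/k\to0$ in probability.

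It remains to check uniform integrability. We have $L(\hat S)\le2|\hat\mu-\mu|_\Sigma^2+2|\Delta_{\hat S}|_\Sigma^2$, and $|\hat\mu-\mu|_\Sigma^2$ is distributed as $n\chi^2_k/\chi^2_{n-k+1}$ with independent numerator and denominator. Under Rules 1 and 2, $|\Delta_{\hat S}|_\Sigma^2\le Ck\omega$. Under Rule 3, (1) gives $|\Delta_{\hat S}|_\Sigma^2\le C\omega(1+|b|^2)$. Thus $L(\hat S)/k$ has a bounded second moment. Since $R_{LS}\ge k$, we conclude that $R(\hat S)/R_{LS}\to0$. ∎

**Proof of Corollary 2.2.** Let $\tilde S$ consist of the indices whose $t$-statistics in the full model exceed $2\sqrt{\log k}$ in absolute value. If there are more than $s$ such indices, put $\tilde S=\emptyset$.

With probability tending to one, $\mathcal G$ occurs, $3/4\le\omega\le2$, and every $|\hat\theta_j-\theta_j|$ is at most $2\sqrt{\log k}$ estimated standard errors. If $\theta$ has at most $s$ nonzero coordinates, then on this event $\tilde S\subseteq\operatorname{supp}\theta$, and $\tilde S$ contains every $j$ with $|\mu_j|>C\sqrt{\log k}$.

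In (7), applied to $\tilde S$, we then have $\lambda\le Cs\log k$. Also, $|Z_\parallel|^2$ is bounded by the corresponding quantity for $\operatorname{supp}\theta$, which is chi-square with at most $s$ degrees of freedom. So $L(\tilde S)/k\to0$ in probability along every sequence of such parameters, and Theorem 2.1 applies. ∎

External randomization is not needed. The leverage of the first observation has a known continuous distribution and is independent of $(G,\hat\theta,\hat\sigma,\hat\Sigma)$, so it can supply all the random choices. [It may be dependent on $\tilde S$, but (9) does not require independence.]

## 3 Bad Risk Behavior Below the Threshold

The next theorem shows that below the threshold, sparsity and domination conflict already at $\theta=0$, even if $\sigma$ is known.

**Theorem 3.1.** *Suppose that $\limsup k/\log(1/r_n)<3/\kappa$, and let $\sigma=1$. Let $\hat S$ be any selection procedure such that, for all large $n$, $R(\hat S)\le R_{LS}$ for all $\theta\in\mathbb R^k$ and $\Sigma\in\mathcal C$. Then*
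$$\inf_{\Sigma\in\mathcal C}P_{\theta=0,\Sigma}(\hat S=\emptyset)\to0 .$$
*If $m\ge n$, the same holds with $\mathcal C$ replaced, in both the assumption and the conclusion, by any single matrix $\Sigma_n\in\mathcal C$.*

The proof uses a normal prior close to one under which all fitted submodels tie, an idea going back to Kempthorne (1984).

**Proof.** Note that $k=O(\log n)$. Fix $v>1$ and $\eta>0$, and define a prior as follows.

- If $m\ge n$, fix $\Sigma$.
- If $m<n$, let the entries of $\Omega-I$ on and above the diagonal be i.i.d., where $\Omega=\Sigma^{-1}$. Their density is proportional to $\exp\{-1/(1-x^2/x_0^2)\}$ on $|x|<x_0=(1-1/K)/k$. Then $\Sigma\in\mathcal C$.
- In both cases, let $\mu\sim N(0,v\Sigma^{-1})$ given $\Sigma$.

Probabilities now refer to the joint distribution of parameters and data. Write $T=O^*(a_n)$ if, for every fixed $p$, the $L^p$-norm of $\|T\|/a_n$ is at most $n^{o(1)}$. This property is preserved by conditional expectations, and the orders multiply under products. We have
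$$\hat\mu=O^*(1),\qquad G-\Sigma=O^*(n^{-1/2}),\qquad\hat\Sigma-\Sigma=O^*(m^{-1/2}).$$

*Step 1: The posterior mean of $\Sigma$.* We claim that this posterior mean $\bar\Sigma$ satisfies
$$\bar\Sigma-G=O^*(r_n).\tag{14}$$
For $m\ge n$ this is clear, since $r_n=n^{-1/2}$. For $m<n$, the posterior density of $\Omega$ is proportional to
$$\pi(\Omega)\,p(\hat\mu\mid G,\Omega)\,(\det\Omega)^{(n+m)/2}\exp\{-\operatorname{tr}[\Omega(nG+m\hat\Sigma)]/2\},$$
where $\pi$ is the prior density and $p$ is the $N(0,v\Omega+G^{-1})$ density.

The partial derivatives of $\log\pi$ and of $\log p$ with respect to the entries of $\Omega$ are $O^*(1)$. [For $\log p$, note that $\|(v\Omega+G^{-1})^{-1}\|\le K$.] The posterior density is smooth with compact support, so the partial derivatives of its logarithm have posterior mean zero. This gives
$$(n+m)\bar\Sigma=nG+m\hat\Sigma+O^*(1).$$
Therefore $\bar\Sigma-G=m(\hat\Sigma-G)/(n+m)+O^*(1/n)=O^*(\sqrt m/n)$, which is (14).

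*Step 2: Domination makes the choice of the null model rare.* Given $\Sigma$ and the data, $\hat\mu-\mu$ has mean $(\Sigma+vG)^{-1}\Sigma\hat\mu$. Since $\|(\Sigma+vG)^{-1}\|\le K$, two applications of the resolvent identity give
$$\Sigma(\Sigma+vG)^{-1}\Sigma=\frac G{1+v}+\frac{1+2v}{(1+v)^2}(\Sigma-G)+O(\|\Sigma-G\|^2).$$
Also, $\Delta_S'G\hat\mu=-\Delta_S'G\Delta_S$ for every $S$. By (14), the posterior mean of $D_S$ is therefore
$$\bar D_S=\Delta_S'\Big(\bar\Sigma-\frac{2G}{1+v}\Big)\Delta_S+2\Delta_S'e_n,$$
where $e_n=O^*(r_n)$ is a function of the data that does not depend on $S$.

Let $\mathcal E$ be the event that $\|\bar\Sigma-G\|\le n^{-1/4}$ and $|e_n|\le r_nn^\eta$. The probability of its complement decreases faster than any power of $n$. On $\mathcal E$, since $v>1$,
$$\bar D_S\ge2c|\Delta_S|^2-2|\Delta_S|\,r_nn^\eta .$$
If $\Delta_S\ne0$, then some coordinate of $\hat\mu$ has been set to zero, so $|\Delta_S|\ge\min_j|\hat\mu_j|$. Consequently, on $\mathcal E$,
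$$\bar D_S\ge c|\Delta_S|^2-C\,r_n^2n^{2\eta}\,\mathbf 1\Big(\min_j|\hat\mu_j|\le Cr_nn^\eta\Big).$$
Given $(X,\Sigma)$, each $\hat\mu_j$ is normal with variance at least $1/K$. The indicator thus has expectation at most $Ckr_nn^\eta$.

Off $\mathcal E$ we use $D_S\ge-|\hat\mu-\mu|_\Sigma^2$ and the Cauchy–Schwarz inequality. The assumed domination implies $ED_{\hat S}\le0$, and so
$$E\big[|\Delta_{\hat S}|^2;\mathcal E\big]\le Ck\,r_n^3n^{3\eta}.$$
As $\Delta_\emptyset=-\hat\mu$, it follows for every fixed $c_0>0$ that
$$P(\hat S=\emptyset,\ |\hat\mu|^2\ge c_0)=O(k\,r_n^3n^{3\eta}).\tag{15}$$

*Step 3: Sparsity makes it too frequent.* Suppose that, along a subsequence, $P_{0,\Sigma}(\hat S=\emptyset)\ge2p_0>0$ for all $\Sigma$ in the support of the prior. Put $\Gamma=G^{1/2}\Sigma^{-1}G^{1/2}$ and $Z=G^{1/2}\hat\mu$. Given $\Sigma$, the likelihood ratio of the mixture over $\mu$ with respect to $\mu=0$ is
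$$\Lambda=\det(I+v\Gamma)^{-1/2}\exp\Big\{\tfrac12Z'v\Gamma(I+v\Gamma)^{-1}Z\Big\}.$$
Under $\mu=0$ we have $|Z|^2\sim\chi^2_k$. Hence there are constants $c_1,C_1>0$ such that the event
$$\|\Gamma-I\|\le n^{-1/4},\qquad\max(c_1,k-C_1\sqrt k)\le|Z|^2\le\log^2n$$
has $P_{0,\Sigma}$-probability at least $1-p_0$. On this event $|\hat\mu|^2\ge c_1/(2K)$ and
$$\Lambda\ge c\exp\{-\kappa(v)k-C_1\sqrt k\},\qquad\kappa(v)=\frac12\Big(\log(1+v)-\frac v{1+v}\Big).$$
With $c_0=c_1/(2K)$, the left-hand side of (15) is thus at least $cp_0\exp\{-\kappa(v)k-C_1\sqrt k\}$.

Now $\kappa(v)\to\kappa$ as $v\downarrow1$, while $\limsup\kappa k/\log(1/r_n)<3$ and $\log(1/r_n)\ge\frac12\log n$. For $v$ close to one and $\eta$ small, this contradicts (15). ∎

Randomness of the design is indispensable in Theorem 2.1. The following variant of Kempthorne's result covers every positive definite quadratic loss.

**Proposition 3.2.** *Let $X$ be nonrandom with full column rank, let $\sigma=1$, and let the loss be $|\hat\theta^{\hat S}-\theta|_M^2$ with $M$ positive definite. If the risk of $\hat S$ is nowhere larger than that of $\hat\theta$, then $\hat\theta^{\hat S}=\hat\theta$ almost surely.*

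**Proof.** Put $V=(X'X)^{-1}$. Choose $\eta>0$ so small that $VMV/\eta-V$ and $M-2\eta V^{-1}$ are positive definite. Under the prior $N(0,VMV/\eta-V)$, the posterior mean is $\hat\theta-\eta M^{-1}V^{-1}\hat\theta$. With $\Delta=\hat\theta^{\hat S}-\hat\theta$, the posterior expected difference of the losses is
$$\Delta'M\Delta+2\eta\Delta'V^{-1}\hat\theta=\Delta'(M-2\eta V^{-1})\Delta .$$
This is positive unless $\Delta=0$. So $\Delta=0$ almost surely under the marginal distribution of the data, and hence under each $\theta$, because these distributions are mutually absolutely continuous. ∎

## 4 Conclusion

For a well-conditioned Gaussian design and out-of-sample prediction loss, the conflict between sparsity and maximal risk ends at a dimension that is only logarithmic in the sample size. The critical dimension is
$$\frac{12}{2\log2-1}\,\log\frac n{\sqrt{\min(m,n)}} .$$
Above it, selection followed by plain least squares can dominate the full model and still match the oracle at sparse parameters with sufficiently large nonzero coefficients. Below it, this is impossible. The dependence on $m$ shows what knowledge of the design distribution is worth: $n$ unlabeled rows give the same threshold as knowing $\Sigma$, and a single row gives twice that threshold.

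These results do not justify an unguarded appeal to the oracle property. They concern total prediction risk averaged over the design, and say nothing about individual coefficients or confidence sets. Sparsity is guaranteed only at parameters with few nonzero coordinates, and at other parameters the guaranteed improvement can be extremely small. We have not determined the sample size from which domination holds.

Non-Gaussian designs and the behavior exactly at the threshold remain open. So does the case of unknown $\Sigma$ with no unlabeled row at all. Theorem 3.1 with $m=1$ applies to that case, but we do not know whether any number of regressors then suffices.

## References

Baranchik, A. J. (1973): Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Annals of Statistics* 1, 312–321.

Belloni, A. & V. Chernozhukov (2013): Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 521–547.

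Brown, L. D. (1990): An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics* 18, 471–493.

DasGupta, A. & W. E. Strawderman (1997): All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown. *Annals of Statistics* 25, 1208–1221.

Davidson, K. R. & S. J. Szarek (2001): Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. Amsterdam: North-Holland.

Fan, J. & R. Li (2001): Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

Huber, N. & H. Leeb (2013): Shrinkage estimators for prediction out-of-sample: conditional performance. *Communications in Statistics – Theory and Methods* 42; arXiv:1209.0899.

Judge, G. G. & M. E. Bock (1978): *The Statistical Implications of Pre-test and Stein-rule Estimators in Econometrics*. Amsterdam: North-Holland.

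Kempthorne, P. J. (1984): Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* 71, 593–597.

Ledoux, M. (2001): *The Concentration of Measure Phenomenon*. Providence: American Mathematical Society.

Leeb, H. & B. M. Pötscher (2008): Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics* 142, 201–211; arXiv:0704.1466.

Maruyama, Y. (2014): $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

Mourtada, J. (2022): Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics* 50, 2157–2178.

Prékopa, A. (1973): On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 335–343.

Sclove, S. L., C. Morris, & R. Radhakrishnan (1972): Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Annals of Mathematical Statistics* 43, 1481–1490.

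Spiess, J. (2017): Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. M. (1981): Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Yang, Y. (2005): Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* 92, 937–950.

Zhou, H. H. & J. T. G. Hwang (2005): Minimax estimation with thresholding and its application to wavelet analysis. *Annals of Statistics* 33, 101–125.
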